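# Robust pricing over many periods with a common demand curve: the limiting minimax regret in closed form

Claude

*Autonomous unpublished manuscript*

## Abstract

An airline sells a fixed capacity over many periods. Demand in each period is a known curve, common to all periods up to scale, multiplied by a random factor in a known positive interval. We show that this dynamic problem reduces to a static concave program. The revenue guarantees of every policy, randomized or not, are dominated by those of a monotone *quota*, and every quota can be implemented at a loss of the order of one period's revenue. This gives the minimax regret and a policy in closed form, up to such a loss, for any number of periods and any compact price set. If the distribution of each factor may vary within a common closed set, described for instance by moments or quantiles, the same formula applies to the interval of possible means. The error is then $O(T^{-1/2})$ when the season is divided into $T$ equal periods. For smooth demand curves that differ between phases, we find the leading term of the minimax regret under small interval uncertainty and frequent repricing.

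**Keywords** Robust pricing · Minimax regret · Partial information · Air cargo · Bid-price martingale

## 1 Introduction

Air cargo capacity perishes at departure, and spot rates can be revised many times before then. The airline may understand how shippers respond to price and still be unsure how large the market will be on a given day. Often it knows only a range, perhaps with a median or a mean.

Feng et al. (2021) model this situation with a multiplicative random factor and minimize the worst-case regret against a decision-maker who knows the distribution. They give a polynomial algorithm for two periods under three kinds of information, and they compare these numerically. This leaves open how to price over a whole season, and what a given piece of information is worth.

We answer both questions, up to an error that vanishes with frequent repricing, when the periods share one nominal demand curve and one information set. The policy has a simple description. As the season unfolds, strong demand rules out small values of the total market size, and weak demand rules out large values. The airline divides its capacity in advance among all possible totals. It then *sells the share assigned to a total when that total is ruled out*. Its revenue depends on the total but, apart from rounding, not on the order in which demand arrives. We prove that no policy can guarantee more.

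There are four contributions.

1. We characterize the achievable revenue guarantees as functions of total demand, up to a constant number of periods' revenue (Theorem 1). This covers regret, competitive ratios and arbitrary information about the total.
2. We solve the resulting minimax-regret problem in closed form (Theorem 2). For $T$ periods of unit size, the regret is determined up to an additive constant that does not depend on $T$ or on the number of prices.
3. We show that per-period information enters the limiting regret only through the smallest and largest means that it permits (Theorem 3). No symmetry is needed.
4. For smooth demand curves that differ between phases, we obtain the leading term of the regret for narrow intervals (Theorem 4).

Section 2 reviews related work. Section 3 states the model and results, Sect. 4 gives the algorithm, and Sect. 5 evaluates the formulae. Section 6 concludes. The main proofs are in Appendix 2.

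## 2 Literature review

Three streams of work are relevant.

The first is revenue management with limited information. With known demand rates, the deterministic problem of Gallego and van Ryzin (1994) gives an asymptotically optimal price. Our static program plays the same role under minimax regret. Chen et al. (2017) solve a two-period minimax-regret pricing problem with interval uncertainty, and Feng et al. (2021) treat two periods with distributional information of the kind studied by Perakis and Roels (2008). Wang and Xiao (2017) give recursive procedures in continuous time, with separate demand bounds for each price. Besbes and Sauré (2014) study a demand shift at an unknown time, and Chen and Farias (2013) give constant-factor guarantees for a stochastic market size. Ball and Queyranne (2009) and Lan et al. (2008) find optimal robust booking limits. To our knowledge, no closed-form solution was known for pricing when the market size can move arbitrarily within a positive interval.

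The second is allocation under uncertain total demand. Balseiro et al. (2023) use target consumption sequences for an unknown horizon. Bai et al. (2023) and Aouad and Ma (2022) give static relaxations when the law of total demand is known. These papers allow several resources. When our lower bound on the factor tends to zero, a quota becomes a target sequence. With a positive lower bound, totals are ruled out from both sides in an order chosen by nature, and this is the difficulty that Theorem 1 resolves. Closest in form is the staffing model of Y. Feng et al. (2025), in which adversarial forecast intervals shrink over time and a static solution is emulated online. Their lower bound uses adversaries that switch direction once. Ours switches repeatedly and at random.

The third stream supplies techniques. Characterizing all achievable guarantees goes back to Cover (1965) in sequential prediction. Passing from a worst case to a Bayesian problem is standard; see Kesselheim et al. (2026) for a recent use with martingales. Martingale bid prices appear in Akan and Ata (2009). Martingales that move between the ends of an expanding interval occur in Skorokhod embedding (Perkins 1986) and in Ely et al. (2015). Our rounding rules are apportionment rules in the spirit of Tijdeman (1980). The new step is that the optimality conditions of the static program themselves produce such an expanding interval.

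## 3 Model

### 3.1 Model setup

The airline has capacity $c>0$ and $T$ periods. Period $t$ has a known weight $w_t>0$, with $\sum_t w_t=1$. We put $h=\max_t w_t$, so that $h=1/T$ for equal periods.

**Assumption 1** Demand in period $t$ at price $p\in P$ is $w_td(p)\varepsilon_t$. The set $P\subset(0,\infty)$ is compact, possibly finite, and $d$ is positive and continuous. Demand beyond the remaining capacity is lost.

**Assumption 2** Each $\varepsilon_t$ lies in $[l,u]$, where $0<l<u$.

**Assumption 3** Given the past, the distribution of $\varepsilon_t$ lies in a known, nonempty, weakly closed set $\Psi$. It may differ from period to period.

A policy $\pi$ posts one price in each period. That price is a Borel function of the earlier factors and an independent random seed. Sales reveal these factors until the capacity runs out. Write $\operatorname{Rev}_\pi(\varepsilon)$ for the revenue. A decision-maker who knows the law $\mathbb P$ of $\varepsilon$ earns $V(\mathbb P)=\sup_\pi\mathbb E_{\mathbb P}\operatorname{Rev}_\pi$. The minimax regret is

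$$R(\Psi)=\inf_\pi\sup_{\mathbb P}\{V(\mathbb P)-\mathbb E_{\mathbb P}\operatorname{Rev}_\pi\},\tag{1}$$

where $\mathbb P$ ranges over the laws allowed by Assumption 3. This is the ex ante form of the criterion of Feng et al. (2021): the airline does not see the other decision-maker's prices. Our lower bounds on $R$ use only independent factors, so Theorems 2–4 also hold if independence is imposed.

Put $\bar p=\max P$, $\bar d=\max d$ and $B=\bar p\bar du$. One period's revenue is at most $Bh$. Let $r$ be the least nondecreasing concave function on $[0,\infty)$ with $r(0)=0$ and $r(d(p))\ge pd(p)$ for all $p\in P$. It is $\bar p$-Lipschitz, and it is constant beyond its least maximizer $\bar x\le\bar d$. Derivatives of concave functions are taken from the right, except at a right endpoint.

By Jensen's inequality, selling $z$ units in a market of size $y$ earns at most $yr(z/y)$. Hence, with $M=\sum_t w_t\varepsilon_t$,

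$$\operatorname{Rev}_\pi(\varepsilon)\le\Phi(M):=Mr(c/M).\tag{2}$$

The function $\Phi$ is concave and $\bar p\bar d$-Lipschitz. We index the possible totals by $M_\theta=l+\theta(u-l)$, $\theta\in[0,1]$. Let $\theta(\varepsilon)$ be the index of $M$, and put $\varphi(\theta)=\Phi(M_\theta)$.

### 3.2 Model structure analysis

A *quota* is a nonincreasing function $s:[0,1]\to[0,\infty)$ with $\int_0^1s\le c$. With $r_u(s)=ur(s/u)$ and $r_l(s)=lr(s/l)$, its *yield* is

$$Y_s(\theta)=\int_0^\theta r_u(s(y))\,dy+\int_\theta^1r_l(s(y))\,dy.\tag{3}$$

Indices below the true $\theta$ are ruled out by strong demand, so their shares are sold in a strong market. The other shares are sold in a weak market. The *guarantee* of a policy is

$$U_\pi(\theta)=\inf\{\mathbb E\operatorname{Rev}_\pi(\varepsilon):\varepsilon\in[l,u]^T,\ \theta(\varepsilon)=\theta\},$$

where the expectation is over the seed.

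**Theorem 1** *Suppose that Assumptions 1 and 2 hold.*

*(a) For every policy $\pi$ there is a quota $s$ with $U_\pi(\theta)\le Y_s(\theta)$ for all $\theta\in[0,1]$.*

*(b) For every quota $s$, the deterministic policy of Sect. 4 earns at least $Y_s(\theta(\varepsilon))-14Bh$ on every sequence $\varepsilon$.*

Since $Y_s$ is concave in $s$, the theorem turns a large family of dynamic problems into convex ones.

**Corollary 1** *Under Assumptions 1 and 2, let $b$ be a bounded Borel function on $[0,1]$. Suppose that the airline knows only that the law of $\theta(\varepsilon)$ lies in a nonempty family $\mathcal G$. Then, with $\mathbb P$ ranging over the laws consistent with this knowledge,*

$$0\le\inf_\pi\sup_{\mathbb P}\mathbb E_{\mathbb P}[b(\theta(\varepsilon))-\operatorname{Rev}_\pi]-\inf_s\sup_{G\in\mathcal G}\int(b-Y_s)\,dG\le14Bh.$$

The choice $b=0$ gives maximin revenue, $b=\varphi$ gives regret against hindsight, and $b=\alpha\varphi$ tests a competitive ratio $\alpha$.

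#### 3.2.1 Pricing model with interval information

Let $b$ be concave and Lipschitz on $[0,1]$. The function $D=r_u-r_l$ is continuous and nondecreasing, since $D'(s)=r'(s/u)-r'(s/l)\ge0$. Define

$$\sigma(\theta)=\inf\{s\ge0:D(s)\ge b'(\theta)\},\qquad s^*(\theta)=\min\{ux,\max\{lx,\sigma(\theta)\}\},\tag{4}$$

with $\inf\emptyset=\infty$. The number $x\in[c/u,c/l]$ is chosen so that $\int s^*=c$, which is possible by continuity. Let $\theta_1$ and $\theta_2$ be the lengths of the sets $\{\sigma>ux\}$ and $\{\sigma\ge lx\}$.

**Theorem 2** *Under Assumptions 1 and 2, and for concave Lipschitz $b$, the quota $s^*$ minimizes $\max_\theta\{b(\theta)-Y_s(\theta)\}$. The minimum is*

$$\rho[b]=b(\theta_1)-\theta_1ur(x)-\int_{\theta_1}^{\theta_2}r_l(\sigma(\theta))\,d\theta-(1-\theta_2)lr(x).\tag{5}$$

*Write $\rho(l,u)=\rho[\varphi]$. If $\Psi$ contains all distributions on $[l,u]$, then*

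$$\rho(l,u)-5Bh\le R(\Psi)\le\rho(l,u)+14Bh,$$

*and the policy of Sect. 4 with quota $s^*$ for $b=\varphi$ meets the upper bound.*

The same formula handles a known mean $\bar\theta\in(0,1)$ of $\theta(\varepsilon)$. For continuous $f$, the largest value of $\int f\,dG$ over laws with that mean is the concave envelope of $f$ at $\bar\theta$. The static value in Corollary 1 is therefore $\inf_{y\in\mathbb R}\{y\bar\theta+\rho[b(\theta)-y\theta]\}$.

#### 3.2.2 Pricing model with quantile, moment or other information

Let $\mu_-$ and $\mu_+$ be the smallest and largest means of distributions in $\Psi$, and put $\rho(\mu,\mu)=0$.

**Theorem 3** *Under Assumptions 1–3,*

$$\rho(\mu_-,\mu_+)-8B\sqrt h\le R(\Psi)\le\rho(\mu_-,\mu_+)+24B\sqrt h.$$

*The policy of Sect. 4, run with the interval $[\mu_-,\mu_+]$ and its optimal quota, meets the upper bound.*

Table 1 in Appendix 1 lists $\mu_\pm$ for common kinds of information. The next result converts the width of the interval into regret.

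**Proposition 1** *Suppose that $r$ is twice continuously differentiable near $c/\mu$, with $r''(c/\mu)<0$. As $l,u\to\mu$,*

$$\rho(l,u)=(1+o(1))\,\frac{c^2|r''(c/\mu)|}{24\mu^3}\,(u-l)^2.$$

*The same expansion holds for the static value in Corollary 1, with $b=\varphi$, whenever $\mathcal G$ contains the uniform law.*

#### 3.2.3 Pricing model with phase-dependent demand curves

Identify period $t$ with an interval of length $w_t$ in the season $[0,1]$. Divide the season into finitely many fixed intervals, called phases, each a union of periods. Each phase has its own price set and demand curve, as in Assumption 1. Let $r_\tau$ be the corresponding envelope at time $\tau$. The airline knows only that the factor lies in $[1-va_\tau,1+va_\tau]$, where $a_\tau>0$ is constant on each phase.

**Assumption 4** There are $\bar\lambda>0$ and rates $x_\tau>0$, constant on each phase, with $\int_0^1x_\tau\,d\tau=c$. Near $x_\tau$, the envelope $r_\tau$ is twice continuously differentiable, with $r_\tau'(x_\tau)=\bar\lambda$ and $r_\tau''(x_\tau)=-1/k_\tau<0$.

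Put $K(\tau)=\int_0^\tau k$, $K=K(1)$, $g_\tau=a_\tau x_\tau$ and $\omega_\tau=K(\tau)^2/(K^2k_\tau)$. Define

$$Q=\min\Big\{\int_0^1\omega n^2:\ n\ge0,\ \int_0^\tau n\le\int_0^\tau g\ \text{ for all }\tau,\text{ with equality at }\tau=1\Big\}.\tag{6}$$

**Theorem 4** *In this model, under Assumption 4, the minimax regret is $\tfrac12Qv^2+o(v^2)+O(\sqrt h)$ as $v\to0$. The first error is uniform over divisions into periods, and the second is uniform for small $v$. If $\omega g$ is nondecreasing, then $Q=\int_0^1\omega g^2$.*

## 4 Algorithm design

Let $\mathcal E$ consist of $0$ and the rates $d(p)\le\bar x$ with $r(d(p))=pd(p)$. This set is closed and contains $\bar x$, and $r$ is affine on each of its gaps. For $\xi\in[0,\bar x]$, let $\lfloor\xi\rfloor\le\xi\le\lceil\xi\rceil$ be the nearest points of $\mathcal E$. To *post* a positive rate in $\mathcal E$ is to post its price. To post $0$ is to post $\bar p$.

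The input is an interval $[l',u']\subseteq[l,u]$ and a quota $s$ for that interval. The interval is $[l,u]$ except in Theorem 3. If $l'=u'$, take $s\equiv c$. Define two monotone schedules

$$\xi^+(y)=\min\{\bar x,\ s(y/u')/u'\},\qquad \xi^-(y)=\min\{\bar x,\ s(1-y/l')/l'\},$$

extended as constants beyond $y=u'$ and $y=l'$, respectively. Each schedule has a target market size $A^\pm$, a market size already served $\hat A^\pm$, and a rounding error $\zeta^\pm$. A carry $\gamma$ stores demand that falls outside $[l',u']$. All start at zero.

**Algorithm 1** In period $t$:

1. Select schedule $+$ if $\hat A^+<A^+$, and schedule $-$ otherwise.
2. For that schedule, let $\xi=\xi^\pm(\hat A^\pm)$. Post $x_t=\lceil\xi\rceil$ if $\zeta^\pm\le0$, and $x_t=\lfloor\xi\rfloor$ otherwise.
3. Observe $y_t=w_t\varepsilon_t$. For that schedule, add $y_t$ to $\hat A^\pm$ and $y_t(x_t-\xi)$ to $\zeta^\pm$.
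4. Let $\hat y_t$ be the point of $[l'w_t,u'w_t]$ nearest to $y_t+\gamma$. Add $y_t-\hat y_t$ to $\gamma$.
5. Write $\hat y_t=u'\alpha_t+l'(w_t-\alpha_t)$ with $\alpha_t\in[0,w_t]$. Add $u'\alpha_t$ to $A^+$ and $l'(w_t-\alpha_t)$ to $A^-$.

**Proposition 2** *Under Assumptions 1 and 2, let $\hat\theta=\sum_t\alpha_t$, and let $\Gamma$ be the largest value of $|\gamma|$. With $Y_s$ formed from $l'$ and $u'$,*

$$|l'+\hat\theta(u'-l')-M|\le\Gamma,\qquad \operatorname{Rev}\ge Y_s(\hat\theta)-14Bh-4\bar p\bar d\,\Gamma.$$

For $[l',u']=[l,u]$ the carry stays at zero, which gives Theorem 1(b).

When $P$ is finite, $r$ and $D$ are piecewise linear and $\varphi'$ and $\sigma$ are step functions, all with $O(|P|)$ pieces. A convex hull computation and a sort therefore give $s^*$ and $\rho$ in $O(|P|\log|P|)$ arithmetic operations. Each period then takes $O(\log|P|)$ operations.

## 5 Numerical illustration

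### 5.1 Input parameters

We use the demand curve of Feng et al. (2021), which is proportional to $p^{-1.5}$, and their widest interval, $[0.5,1.5]$. We take an interval of prices whose demands cover $[cl/u^2,cu/l^2]$. On that range, $r(x)$ is proportional to $x^\beta$ with $\beta=1/3$. Equation (4) gives

$$\sigma(\theta)=\frac{c\kappa}{M_\theta},\qquad \kappa^{-\beta}=\frac1{u-l}\int_l^uy^{-\beta}\,dy.$$

The power mean inequality gives $\int\sigma\ge c$. Hence $s^*(\theta)=c\kappa/\max\{M_\theta,y_1\}$, where $y_1\in[l,u]$ solves $\kappa(1-l/y_1+\ln(u/y_1))=u-l$. Here $\theta_2=1$, and evaluating the regret at $\theta=1$ gives

$$\frac{\rho(l,u)}{\Phi(1)}=\frac{u^{1-\beta}\kappa^\beta}{u-l}\int_l^{y_1}\big(y^{-\beta}-y_1^{-\beta}\big)\,dy.\tag{7}$$

### 5.2 Results and implications

Table 2 evaluates (7). With interval information alone, the limiting regret is 1.08% of the nominal revenue $\Phi(1)$. The best single price has a regret of about 16%. For smooth demand, narrow intervals and frequent repricing, three general conclusions follow.

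First, the value of quantiles is explicit. Quantiles at levels $1/J,\dots,(J-1)/J$ divide the regret by $J^2$, whatever their values. In particular, a median removes three quarters of it. A mean removes all of it, as the classical deterministic approximation suggests. The advice of Feng et al. (2021) to disregard the mean in stable markets therefore does not extend to frequent repricing.

Second, it matters what a statistic describes. A mean and median of the *season's total* at the centre of its range are consistent with the uniform law. By Proposition 1, they leave the leading term of the regret against hindsight unchanged.

Third, late uncertainty costs more. With one demand curve, two phases of equal weight and $a_1\le a_2$, Theorem 4 makes the leading term proportional to $a_1^2+7a_2^2$.

## 6 Conclusion

With a common demand curve and information set, minimax-regret pricing reduces to dividing the capacity among the possible totals of demand. The best division is given by (4), and per-period information acts in the limit only through the range of the mean.

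The error terms matter when there are very few periods, so these results do not replace the two-period algorithms. Closed forms for phase-dependent curves at large uncertainty, and for separate weight and volume capacities, remain open.

## Appendix 1

**Table 1** Range of the mean for Theorem 3

| Information besides $[l,u]$ | $\mu_-$ | $\mu_+$ | Width |
|---|---|---|---|
| None | $l$ | $u$ | $u-l$ |
| Median $m$ | $(l+m)/2$ | $(m+u)/2$ | $(u-l)/2$ |
| Quantiles $q_j$ at levels $j/J$, with $q_0=l$, $q_J=u$ | $\frac1J\sum_{j<J}q_j$ | $\frac1J\sum_{j>0}q_j$ | $(u-l)/J$ |
| Mean $\mu$, with or without symmetry | $\mu$ | $\mu$ | $0$ |

Here $q$ is a quantile at level $\alpha$ if $\Pr(\varepsilon<q)\le\alpha\le\Pr(\varepsilon\le q)$.

**Table 2** Limiting regret as a percentage of $\Phi(1)$

| Information | $[\mu_-,\mu_+]$ | Eq. (7) | Proposition 1 |
|---|---|---|---|
| Interval | $[0.5,1.5]$ | 1.08 | 0.93 |
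| Median 1 | $[0.75,1.25]$ | 0.24 | 0.23 |
| Quartiles 0.75, 1, 1.25 | $[0.875,1.125]$ | 0.059 | 0.058 |
| Mean 1 | $\{1\}$ | 0 | 0 |

## Appendix 2

The lower bounds use the following device. A path $\varepsilon(\tau)$ on $[0,1]$ defines $\varepsilon_t$ as its average over period $t$. Let demand arrive at rate $d(p_t)\varepsilon(\tau)$ and be served while capacity lasts. Each period's sales and revenue are then exactly those of the model. Sales up to time $\tau$ depend only on the seed and on the path up to time $\tau$.

**Proof of Theorem 1(a)** Let $\mathcal S$ be the set of quotas bounded by $u\bar x$. Truncating a quota at this level does not change its yield. The set $\mathcal S$ is convex, and it is compact in $L^1$ by Helly's selection theorem. Each $Y_s(\theta)$ is concave and continuous in $s$. We first prove that every finitely supported law $G$ satisfies

$$\int U_\pi\,dG\le\max_{s\in\mathcal S}\int Y_s\,dG.\tag{A-1}$$

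Both sides are continuous in the masses. We may therefore assume that $G$ has positive mass exactly at the points $0=\vartheta_0<\dots<\vartheta_N=1$. Call $(\vartheta_{j-1},\vartheta_j)$ cell $j$, let $\Delta_j$ be its length, and put $G_j=G([0,\vartheta_{j-1}])$. Then $0<G_1<\dots<G_N<1$.

*Step 1: the static problem.* For $\delta>0$, put

$$\tilde r(x)=\frac1\delta\int_x^{x+\delta}r+\frac{\delta\sqrt x}{1+\sqrt x}.$$

Then $r\le\tilde r\le r+(\bar p+1)\delta$. Moreover, $\tilde r$ is strictly increasing, strictly concave and differentiable on $(0,\infty)$, with $\tilde r'(0+)=\infty$. Maximize

$$\sum_j\Delta_j\big[(1-G_j)\tilde r_u(s_j)+G_j\tilde r_l(s_j)\big]\quad\text{subject to}\quad\sum_j\Delta_js_j=c,\quad s_j\ge0.$$

The maximizer is positive. With $\lambda_j^+=\tilde r'(s_j/u)$ and $\lambda_j^-=\tilde r'(s_j/l)$, there is a multiplier $\lambda$ such that

$$(1-G_j)\lambda_j^++G_j\lambda_j^-=\lambda\quad\text{for all }j.\tag{A-2}$$

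Since $\lambda_j^+>\lambda_j^-$, the left side is strictly decreasing in $G_j$. It is also strictly decreasing in $s_j$. Thus $s_1>\dots>s_N$, these values define a quota $s$, and

$$0<\lambda_1^-<\dots<\lambda_N^-<\lambda<\lambda_1^+<\dots<\lambda_N^+.\tag{A-3}$$

*Step 2: the demand process.* Start with $\Lambda_0=\lambda$ and all cells present. Suppose that cells $i,\dots,j$ remain before stage $\nu$. Nature makes one of two moves.

- It removes cell $i$ as *high*, sets $\Lambda_\nu=\lambda_i^+$, and plays the factor $u$ for a time $\Delta_i$.
- It removes cell $j$ as *low*, sets $\Lambda_\nu=\lambda_j^-$, and plays the factor $l$ for a time $\Delta_j$.

By (A-3), $\lambda_j^-<\Lambda_{\nu-1}<\lambda_i^+$. Nature can therefore choose the probabilities so that $\Lambda$ is a martingale, independent of the seed.

After $N$ stages the season is over, and $\theta(\varepsilon)$ is the total length of the high cells. The stage at which cell $j$ is removed is a stopping time, and at that stage $\Lambda\in\{\lambda_j^+,\lambda_j^-\}$. Optional stopping and (A-2) show that cell $j$ is low with probability $G_j$. This event is $\{\theta(\varepsilon)\le\vartheta_{j-1}\}$. Hence $\theta(\varepsilon)$ has law $G$.

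*Step 3: the revenue bound.* Let $z_\nu$ be the sales in stage $\nu$, and let $j(\nu)$ be the cell removed. If that cell is high, the revenue of the stage is at most

$$\Delta_{j(\nu)}\tilde r_u\big(z_\nu/\Delta_{j(\nu)}\big)\le\Delta_{j(\nu)}\tilde r_u(s_{j(\nu)})+\Lambda_\nu\big(z_\nu-\Delta_{j(\nu)}s_{j(\nu)}\big).$$

If it is low, the same holds with $\tilde r_l$. The last bracket is determined by the seed and the first $\nu$ moves. In expectation we may therefore replace $\Lambda_\nu$ by $\Lambda_N$. Summing over the stages gives

$$\int U_\pi\,dG\le\mathbb E\operatorname{Rev}_\pi\le\int Y_s\,dG+u(\bar p+1)\delta+\mathbb E\Big[\Lambda_N\Big(\sum_\nu z_\nu-c\Big)\Big].$$

The last term is nonpositive. Letting $\delta\to0$ proves (A-1).

*Step 4: one quota for all totals.* Fix a finite set $\Theta\subset[0,1]$. The function $\int(Y_s-U_\pi)\,dG$ is continuous, concave in $s\in\mathcal S$, and linear in the law $G$ on $\Theta$. Both domains are compact and convex, so maximum and minimum can be interchanged (Sion 1958). By (A-1), some $s\in\mathcal S$ has $Y_s\ge U_\pi$ on $\Theta$. The closed sets $\{s\in\mathcal S:Y_s(\theta)\ge U_\pi(\theta)\}$ thus have the finite intersection property. By compactness they have a common point. $\square$

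**Proof of Proposition 2** For any posted rates,

$$\operatorname{Rev}\ge\sum_ty_tr(x_t)-\bar p\Big(\sum_ty_tx_t-c\Big)^+.\tag{A-4}$$

Indeed, each unserved unit costs at most $\bar p$. Each unit demanded in a period with $x_t=0$ adds $\bar p$ to the revenue before rationing, and it adds at most one unserved unit.

Consider one monotone schedule $\xi$ with values in $[0,\bar x]$. Index its uses by $i$, and let $\xi_i$ be its value at use $i$. The sign rule keeps $|\zeta|\le uh\bar x$. Since $r$ is affine on the gaps of $\mathcal E$,

$$\sum_iy_i\big(r(x_i)-r(\xi_i)\big)=\sum_ir'(\xi_i)(\zeta_i-\zeta_{i-1}).$$

The slopes $r'(\xi_i)$ are monotone and lie in $[0,\bar p]$. Summation by parts bounds the absolute value of this sum by $2\bar puh\bar x$. A left Riemann sum of a monotone function, with steps at most $uh$, differs from the integral by at most $uh$ times the range of the function. Hence

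$$\sum_iy_ix_i\le\int_0^{\hat A}\xi+2uh\bar x,\qquad\sum_iy_ir(x_i)\ge\int_0^{\hat A}r(\xi)-3\bar puh\bar x.\tag{A-5}$$

After every period, $\hat A^++\hat A^-=A^++A^-+\gamma$. This gives the first claim. Schedule $+$ is used only when $\hat A^+<A^+$, and schedule $-$ only when $\hat A^-\le A^-+\gamma$. The targets never decrease. This gives the upper bounds below, and the identity then gives the lower bounds:

$$-uh-2\Gamma\le\hat A^+-A^+\le uh,\qquad|\hat A^--A^-|\le uh+\Gamma.$$

At the end, $A^+=u'\hat\theta$ and $A^-=l'(1-\hat\theta)$. Changing variables gives

$$\sum_\pm\int_0^{A^\pm}\xi^\pm\le c,\qquad\sum_\pm\int_0^{A^\pm}r(\xi^\pm)=Y_s(\hat\theta).$$

Together with (A-5), these relations yield

$$\sum_ty_tx_t\le c+\bar x(6uh+\Gamma),\qquad\sum_ty_tr(x_t)\ge Y_s(\hat\theta)-\bar p\bar x(8uh+3\Gamma).$$

Now apply (A-4). $\square$

**Proof of Corollary 1** The upper bound follows from Theorem 1(b). For the lower bound, fix $\pi$ and take $s$ from Theorem 1(a). Given $G\in\mathcal G$ and $\delta>0$, draw $\theta$ from $G$. Then choose a sequence with that index whose expected revenue is at most $U_\pi(\theta)+\delta$. A Borel function minimized over the sections of a Borel set has a universally measurable $\delta$-minimizer (Bertsekas and Shreve 1978, Proposition 7.50), so this defines a law. Under it, the expected loss is at least $\int(b-Y_s)\,dG-\delta$. $\square$

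**Proof of Theorem 2** The function $\sigma$ is nonincreasing, so $s^*$ is a quota. Almost everywhere, $(b-Y_{s^*})'=b'-D(s^*)$. This is nonnegative before $\theta_1$, zero between $\theta_1$ and $\theta_2$, and nonpositive afterwards. Thus $b-Y_{s^*}$ attains its maximum throughout $[\theta_1,\theta_2]$, and its value at $\theta_1$ is (5).

Put $\lambda=r'(x)$, $\lambda^+(\theta)=r'(s^*(\theta)/u)$ and $\lambda^-(\theta)=r'(s^*(\theta)/l)$. Both functions are nondecreasing, and $\lambda^-\le\lambda\le\lambda^+$. Define $G=(\lambda^+-\lambda)/(\lambda^+-\lambda^-)$ for $\theta\le\theta_2$, with $0/0=0$, and $G=1$ for $\theta>\theta_2$. Then $G$ is nondecreasing and vanishes before $\theta_1$. It therefore agrees almost everywhere with the distribution function of a law on $[\theta_1,\theta_2]$.

The identity $(1-G)\lambda^++G\lambda^-=\lambda$ holds everywhere, because $\lambda^-=\lambda$ after $\theta_2$. For any quota $s$, concavity gives

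$$\int Y_s\,dG=\int_0^1\big[(1-G)r_u(s)+Gr_l(s)\big]\le\int Y_{s^*}\,dG+\lambda\int_0^1(s-s^*)\le\int Y_{s^*}\,dG.$$

Hence $\max(b-Y_s)\ge\int(b-Y_{s^*})\,dG=\rho[b]$.

The upper bound on $R$ follows from (2) and Theorem 1(b). For the lower bound, consider a decision-maker who uses the constant schedule $\min\{\bar x,c/\bar M\}$, where $\bar M=\mathbb E_{\mathbb P}M$. By (A-4) and (A-5),

$$V(\mathbb P)\ge\Phi(\bar M)-\bar p\bar d\;\mathbb E|M-\bar M|-5Bh.\tag{A-6}$$

Applying this to point masses shows that the worst-case regret of $\pi$ is at least $\sup(\varphi-U_\pi)-5Bh$. By Theorem 1(a), $\sup(\varphi-U_\pi)\ge\rho(l,u)$. $\square$

**Proof of Theorem 3** *Upper bound.* Let $\mu_t\in[\mu_-,\mu_+]$ be the conditional mean of $\varepsilon_t$. The martingale $Z_t=\sum_{i\le t}w_i(\varepsilon_i-\mu_i)$ has $\mathbb EZ_T^2\le u^2h/4$.

If $\gamma_t>0$, then $\hat y_t=\mu_+w_t$, so $\gamma_t\le\gamma_{t-1}+Z_t-Z_{t-1}$. Going back to the last $i<t$ with $\gamma_i\le0$ gives $\gamma_t\le Z_t-Z_i$. Negative carries are symmetric. Thus $\Gamma\le2\max_t|Z_t|$, and Doob's inequality gives $\mathbb E\Gamma\le2u\sqrt h$. By Proposition 2 and the Lipschitz bound on $\Phi$,

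$$\Phi(M)-\operatorname{Rev}\le\rho(\mu_-,\mu_+)+14Bh+5\bar p\bar d\,\Gamma.$$

Take expectations and use (2) and $h\le\sqrt h$.

*Lower bound.* We may assume that $\mu_-<\mu_+$. Choose $F_\pm\in\Psi$ with means $\mu_\pm$, and let $\pi$ have worst-case regret $R_\pi$. For every product of copies of $F_+$ and $F_-$, (A-6) and Jensen's inequality give

$$\mathbb E[\Phi(M)-\operatorname{Rev}_\pi]\le R_\pi+5.5B\sqrt h.$$

By linearity, this also holds for products of mixtures of $F_\pm$. For $\boldsymbol\mu\in[\mu_-,\mu_+]^T$, take the product of mixtures with means $\mu_t$, and put $\bar M=\sum_tw_t\mu_t$. Since $\mathbb E\Phi(M)\ge\Phi(\bar M)-B\sqrt h/2$,

$$\Phi(\bar M)-\mathbb E\operatorname{Rev}_\pi\le R_\pi+6B\sqrt h.\tag{A-7}$$

Define a randomized policy $\tilde\pi$ for factors in $[\mu_-,\mu_+]$. After observing $\mu_t$, it draws $\varepsilon_t$ from the mixture with that mean and passes it to $\pi$. It posts the prices chosen by $\pi$. Let $t^*$ be the period in which the simulated capacity runs out, or $T$ if it never does. The event $\{t\le t^*\}$ and the price $p_t$ are determined before $\varepsilon_t$ is drawn. Therefore

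$$\mathbb E\operatorname{Rev}_\pi\le\mathbb E\sum_{t\le t^*}w_tp_td(p_t)\mu_t\le\mathbb E\operatorname{Rev}_{\tilde\pi}(\boldsymbol\mu)+\bar p\,\mathbb E\Big(\sum_{t\le t^*}w_td(p_t)\mu_t-c\Big)^+.$$

Simulated demand through period $t^*$ is at most $c+\bar duh$. It differs from the last sum by a martingale with standard deviation at most $\bar du\sqrt h/2$. The last term is thus at most $1.5B\sqrt h$. With (A-7),

$$\Phi(\bar M)-\mathbb E\operatorname{Rev}_{\tilde\pi}(\boldsymbol\mu)\le R_\pi+7.5B\sqrt h\quad\text{for all }\boldsymbol\mu.$$

By Theorems 1(a) and 2, applied to $[\mu_-,\mu_+]$, the supremum of the left side is at least $\rho(\mu_-,\mu_+)$. $\square$

**Proof of Proposition 1** Put $x_0=2c/(l+u)$, $\delta=2(u-l)/(l+u)$ and $q(x)=r(x_0)+r'(x_0)(x-x_0)-r(x)$. Every quota satisfies

$$\varphi(\theta)-Y_s(\theta)\ge\int_0^\theta uq(s/u)+\int_\theta^1lq(s/l)-M_\theta q(c/M_\theta),\tag{A-8}$$

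with equality if $\int s=c$. For $s=c(1+\delta z)$ with $|z|\le\frac12$, Taylor's theorem shows that the right side is, uniformly,

$$\frac{c^2|r''(c/\mu)|(u-l)^2}{2\mu^3}\Big[\int_0^\theta(z-\tfrac12)^2+\int_\theta^1(z+\tfrac12)^2-(\theta-\tfrac12)^2+o(1)\Big].$$

For $z(y)=\frac12-y$, the bracket is $\frac1{12}+o(1)$ for every $\theta$. This gives the upper bound.

For the lower bound, note that $q$ is convex with its minimum at $x_0$. Clipping $s$ to $[lx_0,ux_0]$ therefore does not increase the right side of (A-8), and it ensures that $|z|\le\frac12$. Now average over uniform $\theta$. Since $(1-y)(z-\frac12)^2+y(z+\frac12)^2\ge y(1-y)$, the average of the bracket is at least $\frac16-\frac1{12}+o(1)$. $\square$

**Proof of Theorem 4** Write $\varepsilon(\tau)=1+va_\tau e_\tau$ with $|e_\tau|\le1$. All expansions below are uniform in $e$.

*Step 1: rounding.* Near $x_\tau$, the envelope is strictly concave and increasing, so every rate there belongs to a price. Consider a plan with rates $\xi_\tau$ in these neighbourhoods and $\int\varepsilon\xi\le c$. Suppose that $\xi_\tau$ is known by the end of the period containing $\tau$. We claim that a policy earns at least $\int\varepsilon r_\tau(\xi)-O(\sqrt h)$.

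In each phase, round the rates to a grid of spacing $\sqrt h$. For each grid rate, keep a balance: the market that the plan has assigned to it in completed periods, minus the market in which it has been posted. Always post a rate with the largest balance. The balances sum to zero, so the posted one is nonnegative and none falls below $-O(h)$. There are $O(h^{-1/2})$ of them, so their absolute values sum to $O(\sqrt h)$. Total demand and revenue before rationing are thus within $O(\sqrt h)$ of the plan, which proves the claim.

*Step 2: the benchmark.* Put $H_\tau(y)=\max_\xi\{r_\tau(\xi)-y\xi\}$ and $L=c\bar\lambda+\int\varepsilon H_\tau(\bar\lambda)$. Then $H_\tau'(\bar\lambda)=-x_\tau$ and $H_\tau''(\bar\lambda)=k_\tau$. If $\int\varepsilon\xi=c$ and $\xi_\tau=x_\tau-vk_\tau\lambda_\tau+o(v)$ with $\lambda$ bounded, then

$$\int\varepsilon r_\tau(\xi)=L-\frac{v^2}2\int k\lambda^2+o(v^2).\tag{A-9}$$

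The hindsight plan equalizes marginal revenues and uses all the capacity. By the implicit function theorem, it has this form with $\lambda\equiv K^{-1}\int ge$. Its value is therefore

$$\Phi^*=L-\frac{v^2}{2K}\Big(\int ge\Big)^2+o(v^2).\tag{A-10}$$

No policy earns more than $\Phi^*$. By Step 1, a decision-maker who knows $\varepsilon$ earns $\Phi^*-O(\sqrt h)$.

*Step 3: the minimizer of (6).* Write $I_f(\tau)=\int_0^\tau f$. The function $\omega g$ increases from zero on the first phase and is bounded away from zero afterwards. Choose $\tau_0>0$ in the first phase so that $\omega g\ge\omega_{\tau_0}g_{\tau_0}$ on $[\tau_0,1]$. Put $\eta=\omega g$ before $\tau_0$. From $\tau_0$ on, let $\eta$ be the slope of the greatest convex minorant of the curve $\tau\mapsto(\int_{\tau_0}^\tau1/\omega,\ I_g(\tau))$. Put $n=\eta/\omega$.

Then $n$ is positive and bounded, $\eta$ is nondecreasing, and $I_n\le I_g$, with equality at $1$. Moreover, $\eta$ is constant on each interval where $I_n<I_g$. For any feasible $\tilde n$, integration by parts gives

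$$\int\omega(\tilde n^2-n^2)\ge2\int\eta(\tilde n-n)=2\int(I_g-I_{\tilde n})\,d\eta\ge0.$$

Hence $Q=\int\omega n^2$. If $\omega g$ is nondecreasing, the curve is convex and $n=g$.

*Step 4: upper bound.* Let $\tilde e_\tau$ be the value of $e$ at time $I_g^{-1}(I_n(\tau))\le\tau$. Define

$$m_\tau=\frac1K\int_0^\tau n\tilde e,\qquad\lambda_\tau=m_\tau+\frac{K(\tau)m'_\tau}{k_\tau}.$$

The function $\lambda$ is uniformly bounded, and a change of variables gives $Km_1=\int ge$. Also $k\lambda=(K(\tau)m)'$ and $k\lambda^2=(K(\tau)m^2)'+\omega n^2\tilde e^2$. Thus

$$\int k\lambda=\int ge,\qquad\int k\lambda^2=\frac1K\Big(\int ge\Big)^2+\int\omega n^2\tilde e^2.\tag{A-11}$$

The plan $\xi_\tau=(x_\tau+v(g_\tau e_\tau-k_\tau\lambda_\tau))/\varepsilon(\tau)$ uses exactly $c$ units and equals $x_\tau-vk_\tau\lambda_\tau+O(v^2)$. By (A-9)–(A-11), it loses at most $\frac12Qv^2+o(v^2)$ against $\Phi^*$. Step 1 turns it into a policy.

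*Step 5: lower bound.* Let $X_\tau$ be the value of a Brownian motion at its first exit from $(-\eta_\tau,\eta_\tau)$. Since $\eta$ is bounded and nondecreasing, $X$ is a martingale. Let nature play $e_\tau=\operatorname{sign}X_\tau$. This path is constant on each maximal interval where $I_n<I_g$, and $I_g^{-1}\circ I_n$ maps each such interval into itself. Hence $\tilde e=e$, and the function $\lambda$ of Step 4 becomes

$$\lambda_\tau=\int_0^\tau\frac{Kk_y}{K(y)^2}X_y\,dy+\frac K{K(\tau)}X_\tau.$$

The derivative of $K/K(y)$ is $-Kk_y/K(y)^2$. It follows that $\lambda$ is a bounded martingale with mean zero. For small $v$, the martingale $\Lambda=\bar\lambda+v\lambda$ is positive.

A policy that sells at rate $z_\tau$ earns at a rate of at most $\varepsilon(\tau)H_\tau(\Lambda_\tau)+\Lambda_\tau z_\tau$. Since $z$ is adapted, $\mathbb E\int\Lambda z=\mathbb E[\Lambda_1\int z]\le c\bar\lambda$. Expanding $H_\tau$ gives

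$$\mathbb E\operatorname{Rev}\le\mathbb EL-v^2\,\mathbb E\int\big(ge\lambda-\tfrac12k\lambda^2\big)+o(v^2).$$

By the martingale property and (A-11),

$$\mathbb E\int ge\lambda=\mathbb E\Big[\lambda_1\int ge\Big]=\mathbb E\Big[\lambda_1\int k\lambda\Big]=\mathbb E\int k\lambda^2.$$

Combining this with (A-10), (A-11) and $\tilde e^2=1$ gives $\mathbb E[\Phi^*-\operatorname{Rev}]\ge\frac12Qv^2+o(v^2)$. Some deterministic sequence does at least as well for nature, and Step 2 completes the proof. $\square$
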